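# Near-Optimal Metropolis Topologies for Decentralized Learning with Few Differentially Private Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized learning (DL) over a social network, two strangers may exchange models only if both engage differential privacy (DP). Ching *et al.* posed the problem, CoTOPO, of choosing links and DP devices so that gossip with Metropolis weights finishes soonest, and gave a heuristic. We determine how well this problem can be solved. First, every symmetric gossip matrix is dominated, up to an absolute constant, by the Metropolis matrix of a topology with maximum degree three and constant stretch. For metric delays, this gives a constant-factor approximation of the optimal training time. Second, for $n$ devices and any budget $k$, our algorithm HubRelay uses $O(k)$ DP devices and comes within a factor $O(n/k)$ of the best solution with $k$ DP devices and arbitrary weights. This holds whether rounds are measured by relaxation time or by hitting time. Last, improving on $n/k$ is NP-hard over a wide range of budgets, up to a constant for relaxation time and up to $n^{\varepsilon}$ for hitting time. Without DP devices, or without the triangle inequality, the optimal approximation exponents are exactly $1$ and $1/2$, respectively.**

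***Index Terms*—Decentralized Learning, Communication Topology, Metropolis Weights, Partial Differential Privacy, Approximation Algorithms**

## I. Introduction

In decentralized learning (DL), each device repeatedly averages its model with those of its neighbors. The number of rounds is governed by how fast this averaging mixes [2], [3], and the length of a round by the slowest link. A good topology makes the product of the two small.

Ching *et al.* [1] study this trade-off for socially related devices. Social links are free to use, whereas both ends of any other link must become *DP devices*, which add noise. The weights are fixed by the degrees through the lazy Metropolis rule. They call the design problem CoTOPO, predict the number of rounds from the hitting time, and propose a greedy heuristic without a guarantee.

An algorithm with a guarantee faces three challenges. 1) *Weights coupled to links*. A new link weakens the other links at its endpoints, so the objective is not monotone. 2) *Hubs*. A device with many dependents must keep a high degree, and then none of its links is strong. 3) *Indivisible DP devices*. A convex relaxation can spread a little non-social weight over everyone, but each device that it touches costs a whole unit of the budget.

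Our contributions are listed below and in Table I.

- We show that three links per device, with Metropolis weights, match every gossip matrix up to absolute constants (Theorem 1).
- We design HubRelay, which selects $O(k)$ DP devices and loses a factor $O(n/k)$ against arbitrary weights with $k$ DP devices (Theorem 2). To our knowledge, this is the first approximation guarantee for CoTOPO.
- We prove matching NP-hardness results. They hold even when the competitor must use Metropolis weights and no DP device (Theorem 3).

TABLE I. APPROXIMATION RATIOS FOR TRAINING TIME

| Delays | DP devices | Rounds | Achieved | NP-hard |
|---|---|---|---|---|
| Metric | Unrestricted | Either | $O(1)$, degree $\le3$ | – |
| Metric | $O(k)$ against $k$ | Relaxation | $O(n/k)$ | $\Omega(n/k)$ |
| Metric | $O(k)$ against $k$ | Hitting | $O(n/k)$ | $n^{1-\varepsilon}/k$ |
| Arbitrary | None or unrestricted | Relaxation | $O(n)$ | $n^{1-\varepsilon}$ |
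| Arbitrary | None or unrestricted | Hitting | $O(\sqrt n)$ | $n^{1/2-\varepsilon}$ |

Theorem 3 gives the ranges of $k$ for the lower bounds.

## II. Related Work

### A. Topology Design for DL

Marfoq *et al.* approximate the topology with the shortest round [4]. Wang *et al.* activate matchings at random, with optimized probabilities [5]. Ching *et al.* add social constraints and DP [1]. However, none of them bounds the product of round length and mixing time against its optimum.

### B. Fastest Mixing and Spectral Network Design

Boyd *et al.* compute the fastest-mixing weights on a given graph [6], and Olesker-Taylor and Zanetti bound this optimum geometrically [7]. Kolla *et al.* add a limited number of edges to a graph by subgraph sparsification [8]. Lau and Zhou round spectral relaxations of network design [9]. In these works, a weight is either free or fixed in advance, so the coupling imposed by the Metropolis rule does not arise.

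### C. Origins of the Techniques

We use sparsification [10] and the solution of the Kadison–Singer problem [11]. Applying the latter repeatedly to halve an edge set is a known device [13]. So are degree reduction by expanders [14] and thresholding for bottleneck objectives [15]. Our eigenvalue constraint, and our use of leverage relative to a fixed subgraph, adapt ideas of [8]. One reduction adapts the forbidden-pairs problem [16]. The new ingredients are the emulation of arbitrary weights by Metropolis weights, the selection of relays, and reductions that withstand DP links.

## III. Preliminaries

### A. Gossip Matrices

Let $V$ be a set of $n\ge2$ devices. A *gossip matrix* $P$ is a nonnegative symmetric matrix with unit row sums whose *links*, the pairs $u\ne v$ with $P_{uv}>0$, form a connected graph.

**Definition 1** (Lazy Metropolis Matrix [2])**.** For a connected topology $G_c$, the gossip matrix $\mathcal A(G_c)$ gives each link $uv$ the weight $a_{uv}=1/(2\max\{\deg u,\deg v\})$.

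For nonnegative weights $w$ on pairs, let $L_w$ be the Laplacian, and write
$$\mathcal E_w(x)=x^\top L_wx=\sum_{uv}w_{uv}(x_u-x_v)^2 .$$
The *load* of $v$ is $\sum_u w_{uv}$. An unweighted graph has unit weights. Define
$$[x]_2=\min_{c}\|x-c\mathbf 1\|_2,\qquad [x]_\infty=\max x-\min x,\qquad t_p(P)=\sup_{x\ \text{nonconstant}}\frac{[x]_p^2}{\mathcal E_P(x)} .$$
Then $t_2(P)=1/(1-\lambda_2(P))$ is the relaxation time, and $t_\infty(P)$ is the largest effective resistance. By the commute-time identity [17], the largest expected hitting time $\mathcal H(P)$ satisfies
$$n\,t_\infty(P)/2\le \mathcal H(P)\le n\,t_\infty(P).\tag{1}$$

### B. Known Results

**Fact 1** ([10])**.** For any weights $w$ on $n$ vertices, one can find in polynomial time weights $w'$ on at most $9n$ edges of $w$ with $\mathcal E_w/4\le\mathcal E_{w'}\le\mathcal E_w$.

**Fact 2** ([11], [12])**.** If $\sum_i v_iv_i^\top=I$ and $\|v_i\|^2\le\delta$ for all $i$, then some signs give $\|\sum_i\pm v_iv_i^\top\|=O(\sqrt\delta)$. Such signs can be found in polynomial time.

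**Fact 3** (e.g., [18])**.** On every finite set, one can construct in polynomial time an *expander* $X$. This is a graph of maximum degree $O(1)$ with $[x]_2^2\le O(1)\cdot\mathcal E_X(x)$ for all $x$.

**Fact 4** ([19])**.** There is $\eta>0$ with the following property. For 3-CNF formulas in which every variable occurs in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

Existence in Fact 2 is due to [11], and the algorithm is from the recent preprint [12]. Only our running-time claims depend on [12].

## IV. Metropolis Topologies & the Optimization Problem

### A. Emulating Arbitrary Weights

A topology has *stretch* $r$ with respect to $P$ if the ends of each of its links are joined by a path of at most $r$ links of $P$. All implied constants are absolute.

**Theorem 1.** There is $c>0$ such that, for every gossip matrix $P$, each of the following topologies $G_c$ exists and can be found in polynomial time.

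1. A topology with maximum degree $O(1)$, stretch $2$, and $I-\mathcal A(G_c)\succeq c\,(I-P)$.
2. A topology with maximum degree at most $3$, stretch $O(1)$, and $I-\mathcal A(G_c)\succeq c\,(I-P)$.
3. For any $1\le k\le n$, a topology with $O(n)$ links and stretch $4$, in which only $O(k)$ devices have a link that is not a link of $P$, and
$$I-\mathcal A(G_c)\succeq c\,\frac kn\,(I-P).$$

These are matrix inequalities, so they control all Laplacian eigenvalues and effective resistances at once. All proofs are in the Appendix.

**Example 1.** The factor $k/n$ cannot be improved. Take two adjacent centers with $n/2-1$ leaves each, where $n\ge8$. Weight $1/2$ on the central link and $1/n$ on the others gives $t_2=O(n)$.

Now let $K\le n/8$ devices acquire new links. One center and its leaves without new links form a set $X$ with $n/4\le|X|\le n/2$. At most $K+1$ links leave $X$. They all meet the center, so each has Metropolis weight at most $2/n$. Testing with $\mathbf 1_X$ gives $t_2\ge n^2/(16(K+1))$. ■

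### B. Problem Formulation

The input is a social network $G_s=(V,E_s)$ and a delay $\tau_{uv}>0$ for every pair. The delays are *metric* if they satisfy the triangle inequality. In [1], $\tau_{uv}=d_{uv}+\max\{r_u,r_v\}$, where $d$ and $r$ are communication and computation times. This is metric whenever $d$ is, for example under shortest-path routing.

**Definition 2** (Training Time)**.** The *local iterate* $\mathcal L(P)$ is the largest delay of a link of $P$. The *global iterate* $\mathcal G(P)$ is either $t_2(P)$ or $\mathcal H(P)$. The training time is $\mathcal T(P)=\mathcal G(P)\mathcal L(P)$. For a topology $G_c$, these quantities refer to $\mathcal A(G_c)$.

**Definition 3** (Budgeted CoTOPO)**.** The *DP devices* of a solution are the endpoints of its links outside $E_s$. Given $k$, the task is to find a topology with at most $k$ DP devices and minimum training time.

We compete with a stronger benchmark. Let $\mathrm{OPT}_k$ be the minimum of $\mathcal T(P)$ over *all* gossip matrices with at most $k$ DP devices. We assume that one exists.

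## V. Algorithm Design — HubRelay

### A. Bound the Global Iterate

Let $p=2$ for relaxation time and $p=\infty$ for hitting time. Fix $1\le k\le n$ and a threshold $\tau$. Among the pairs with delay at most $\tau$, the social pairs receive weights $w\ge0$ and the others receive weights $y\ge0$. We maximize $\gamma$ subject to
$$\text{all loads of } w+y\text{ are at most }1,\qquad \sum_e y_e\le k,\qquad \mathcal E_{w+y}(x)\ge\gamma[x]_p^2\quad\forall x.\tag{2}$$
We add one constraint, with an auxiliary matrix $Z$ or vector $z$:
$$\begin{aligned}
p=2:&\quad Z\succeq0,\quad \operatorname{tr}Z\le k\gamma,\quad L_w+Z\succeq\gamma I;\\
p=\infty:&\quad z\ge0,\quad z(V)\le k\gamma,\quad w(\partial C)+z(C)\ge\gamma\ \text{ for all nonempty } C\subseteq V.
\end{aligned}\tag{3}$$
Here $\partial C$ is the set of pairs with exactly one end in $C$. Constraint (3) prevents thinly spread non-social weight from serving many poorly connected groups. Put $m(C)=|C|$ for $p=2$, and $m(C)=1$ for $p=\infty$.

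**Proposition 1.** A gossip matrix $P$ with $\mathcal L(P)\le\tau$ and at most $k$ DP devices gives a feasible solution with $\gamma=1/t_p(P)$. In any feasible solution, at most $2k$ members of any family of disjoint nonempty sets satisfy $w(\partial C)<\gamma\, m(C)/2$.

The program is convex. Its constraints can be separated by computing eigenvalues, resistances, and minimum cuts. We only need its value within a factor of two, which the ellipsoid method provides.

### B. Build the Topology

Let $s=n/k$. HubRelay runs four phases for each of the $O(n^2)$ thresholds and returns the fastest resulting topology. Phases 3 and 4 are specified fully in Appendices D and E.

*1) Weight Relaxation Phase (WRP):* Solve (2)–(3). Skip the threshold if the value is zero.

*2) Backbone Sparsification Phase (BSP):* Apply Fact 1 to $w$, obtaining the *backbone* $w'$. A device with more than $s$ backbone edges is a *hub*. All other devices are *ordinary*.

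*3) Relay Selection Phase (RSP):* Delete the hubs and examine the remaining components. A small component that is adequately served by social links needs no DP device for its own sake, but it may relay other traffic. RSP extends such traffic to the adjacent hubs and keeps $O(k)$ of the resulting routes.

*4) Hub Bypass Phase (HBP):* A hub with many ordinary neighbors hands its strong connections to about a $1/s$ fraction of them. These connections and the selected routes are then realized by a bounded-degree graph on $O(k)$ devices.

**Theorem 2.** Suppose the delays are metric. For either global iterate and every $1\le k\le n$, HubRelay returns in polynomial time a topology $G_c$ with $O(n)$ links, $O(k)$ DP devices, and
$$\mathcal T(G_c)\le O(n/k)\cdot\mathrm{OPT}_k .$$
More precisely, for every $P$ with at most $k$ DP devices, the candidate at threshold $\mathcal L(P)$ has $\mathcal L(G_c)\le4\mathcal L(P)$ and $\mathcal G(G_c)\le O(n/k)\,\mathcal G(P)$.

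The objective fitted in [1, eq. (15)] has the form $(c_1\mathcal H+c_2\varphi+c_3)\mathcal L$, where $\varphi$ is the fraction of DP devices.

**Corollary 1.** Suppose the delays are metric.

1. A topology with maximum degree at most three and training time $O(\mathrm{OPT}_n)$ can be found in polynomial time. With $\mathcal G=\mathcal H$, it is a constant-factor approximation for the objective of [1].
2. For arbitrary $c_1,c_2,c_3\ge0$, that objective can be approximated within $O(1/\varphi^*)$ whenever an optimal solution has DP fraction $\varphi^*>0$.

## VI. Performance Limits

### A. Optimality of the Ratio $n/k$

**Theorem 3.** There is $c>0$ for which the following is NP-hard. Given a connected social network, metric delays, and a number $T$, distinguish between these cases:

- Some topology with no DP device has training time at most $T$.
- Every topology with at most $K$ DP devices has training time at least $\rho T$.

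This holds in each of two settings.

1. $\mathcal G=t_2$ and $\rho=cn/K$, where $K=\lfloor n^\beta\rfloor$ for a fixed $\beta\in(0,1)$, or $K=\lfloor\varphi n\rfloor$ for a fixed $\varphi\in(0,c)$.
2. $\mathcal G=\mathcal H$ and $\rho=n^{1-\beta-\varepsilon}$, where $K=\lfloor n^\beta\rfloor$ for fixed $\beta\in[1/2,1)$ and $\varepsilon\in(0,1-\beta)$.

Taking $K$ to be the number of DP devices that an algorithm may use gives the second and third lower bounds of Table I.

### B. Without DP Devices or the Triangle Inequality

**Theorem 4.** Let the delays be arbitrary, and let $k=0$ or $k=n$. Budgeted CoTOPO can be approximated within $O(n)$ for relaxation time and within $O(\sqrt n)$ for hitting time. For every $\varepsilon>0$, the respective ratios $n^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$ are NP-hard to achieve. For $k=0$, this hardness holds even for metric delays.

## VII. Conclusion

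With metric delays, a fraction $\varphi$ of DP devices brings the cost of the Metropolis rule down to $O(1/\varphi)$, and this order is optimal. With no restriction on DP devices, three links per device suffice.

Several limits remain. The constants are large, and Theorem 2 may exceed the budget by a constant factor. For hitting time, we have not determined the optimal ratio when $0<k<\sqrt n$. Finally, following [1], we use mixing parameters as the measure of rounds, and we do not analyze the noise mechanism itself.

## References

[1] C.-W. Ching, H.-S. Huang, C.-A. Yang, Y.-C. Liu, and J.-J. Kuo, "Efficient communication topology via partially differential privacy for decentralized learning," in *IEEE ICCCN*, 2021.

[2] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, 2018.

[3] A. Koloskova *et al.*, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

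[4] O. Marfoq, C. Xu, G. Neglia, and R. Vidal, "Throughput-optimal topology design for cross-silo federated learning," in *NeurIPS*, 2020.

[5] J. Wang *et al.*, "MATCHA: Speeding up decentralized SGD via matching decomposition sampling," *arXiv:1905.09435*, 2019.

[6] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, 2004.

[7] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *arXiv:2111.05816*, 2021.

[8] A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng, "Subgraph sparsification and nearly optimal ultrasparsifiers," in *ACM STOC*, 2010.

[9] L. C. Lau and H. Zhou, "A spectral approach to network design," *arXiv:2003.07810*, 2020.

[10] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[11] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

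[12] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," *arXiv:2609.23855*, 2026.

[13] N. J. A. Harvey and N. Olver, "Pipage rounding, pessimistic estimators and matrix concentration," in *ACM-SIAM SODA*, 2014.

[14] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[15] D. S. Hochbaum and D. B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems," *J. ACM*, 1986.

[16] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, "On two problems in the generation of program test paths," *IEEE Trans. Softw. Eng.*, 1976.

[17] A. K. Chandra *et al.*, "The electrical resistance of a graph captures its commute and cover times," *Comput. Complexity*, 1996.

[18] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, 2021.

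[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

## Appendix

We use the following notation.

- $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.
- $\|\cdot\|$ is the Euclidean or operator norm, and $M^+$ is the pseudoinverse.
- $w[X]$ is the restriction of $w$ to the pairs inside $X$.
- $\operatorname{osc}_X(x)=\max_Xx-\min_Xx$.

We repeatedly use the inequality
$$\mathcal E_w(x')\le2\mathcal E_w(x)+4\sum_v\operatorname{load}_w(v)\,(x_v-x'_v)^2.\tag{4}$$

### A. Two Rounding Lemmas

**Lemma 1.** Let $M=B+\sum_i y_ib_ib_i^\top$, where $B\succeq0$ and $y_i>0$. Let $\ell_i=y_ib_i^\top M^+b_i$, which is at most $1$. Choose $q_i\in(0,1]$ with $q_i\ge\ell_i$. A *counter* is a vector $\mu$ with $0\le\mu_i\le q_i$ and $\sum_i\mu_i\le1$. Suppose we are given counters such that each $i$ lies in the support of at most three. Then one can find multipliers $\sigma_i\ge0$ such that:

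1. either $\sigma_i=0$ or $c_0\le\sigma_iq_i\le1$, for an absolute $c_0>0$;
2. $B+\sum_i\sigma_iy_ib_ib_i^\top\succeq M/2$;
3. $\sum_i\sigma_i\mu_i\le2$ for every given counter.

*Proof.* We first extend Fact 2 to vectors with $S=\sum v_iv_i^\top\preceq I$ and $\|v_i\|^2\le\delta$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue at least $\sqrt\delta$. Apply Fact 2, on the range of $\Pi$, to the vectors $(S^+)^{1/2}\Pi v_i$, whose squared norms are at most $\sqrt\delta$. The signed sum $D=\sum\pm v_iv_i^\top$ then has $\|\Pi D\Pi\|\lesssim\delta^{1/4}$. Since $-S\preceq D\preceq S$, we also have $\|D(I-\Pi)\|\le\delta^{1/4}$. Hence $\|D\|\lesssim\delta^{1/4}$.

Now add one coordinate per counter, and put
$$v_i=\tfrac12\big(\sqrt{y_i}\,(M^+)^{1/2}b_i,\ (\sqrt{\mu_i})_\mu\big).$$
Then $\|v_i\|^2\le q_i$. Cauchy–Schwarz over the at most four nonzero blocks gives $\sum v_iv_i^\top\preceq I$.

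Let $j_i$ be the largest integer $j\ge0$ with $2^jq_i\le2c_0$, or $0$ if there is none. Start with all $\sigma_i=1$. For $j=\max_ij_i,\dots,1$, consider the indices with $j_i\ge j$ and $\sigma_i\ne0$. They have $\sigma_i=2^{j_i-j}$, so $\|\sqrt{\sigma_i}v_i\|^2\le2c_02^{-j}$. Sign these vectors as above. Double $\sigma_i$ for a plus sign, and set it to zero for a minus sign.

As long as $\sum\sigma_iv_iv_i^\top\preceq2I$, stage $j$ changes this sum by $O((c_02^{-j})^{1/4})$ in norm. For small $c_0$, these changes total at most $1/8$, so that condition persists. At the end, $\sigma_i\in\{0,2^{j_i}\}$, which gives the first claim. The other two follow from the diagonal blocks of $\|\sum(\sigma_i-1)v_iv_i^\top\|\le1/8$. □

For an edge $uv$, we always take $b=\mathbf 1_u-\mathbf 1_v$ and call $\ell$ its *leverage*.

**Lemma 2.** Let $y$ be weights in $[0,1]$ on a set $W$, with total weight at most $|X|$ inside every $X\subseteq W$. One can find a graph $F$ on $W$, of maximum degree at most an absolute constant $\Delta$, whose edges join vertices at most two $y$-edges apart, with the following property. For every $x\in\mathbb R^W$ there is $\tilde x$ such that
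$$\|x-\tilde x\|^2+\mathcal E_y(\tilde x)\lesssim\mathcal E_F(x).$$

*Proof.* Take $B=0$ and $q_e=\max\{y_e,\ell_e\}$. The leverages inside $X$ sum to $\operatorname{tr}(L_y^+L_{y[X]})\le\operatorname{rank}L_{y[X]}\le|X|$. So $q$ has total at most $2|X|$ inside $X$. We can therefore repeatedly remove a vertex whose remaining edges have total $q$ at most $4$, orienting those edges away from it.

Give each vertex the counter $q_e/4$ on its outgoing edges, and apply Lemma 1. The surviving edges form a graph $F_0$ with out-degrees at most $8/c_0$. Since $\sigma_ey_e\le1$, we have $\mathcal E_y\le2\mathcal E_{F_0}$.

Let $I_v$ consist of $v$ and its in-neighbors in $F_0$. Place an expander on every $I_v$, and let $F$ be their union. Each vertex lies in $O(1)$ of these sets, so $F$ has bounded degree. Let $\tilde x_v$ be the mean of $x$ over $I_v$. By Fact 3,
$$\sum_v\sum_{u\in I_v}(x_u-\tilde x_v)^2\lesssim\mathcal E_F(x).$$
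The terms with $u=v$ bound $\|x-\tilde x\|^2$. For each arc $u\to v$,
$$(\tilde x_u-\tilde x_v)^2\le2(\tilde x_u-x_u)^2+2(x_u-\tilde x_v)^2.$$
Summing over arcs, with the bound on out-degrees, gives $\mathcal E_{F_0}(\tilde x)\lesssim\mathcal E_F(x)$. □

### B. Proof to Theorem 1, Parts 1 and 2

Apply Lemma 2 to the link weights of $P$, obtaining $F_1$. The loads of $P$ are at most $1$, so (4) gives $\mathcal E_P\lesssim\mathcal E_{F_1}$. In particular, $F_1$ is connected. Its Metropolis weights are at least $1/(2\Delta)$, which proves Part 1.

For Part 2, partition $V$ into *clusters* that are connected in $F_1$ and have between $\Delta$ and $2\Delta^2$ vertices. To do so, root a spanning tree and repeatedly cut off a minimal rooted subtree with at least $\Delta$ vertices. Merge any remainder into an adjacent cluster. If $n<\Delta$, use a single cluster.

Join adjacent clusters with weight $1/(2\Delta^3)$, so that all loads are at most $1$. Part 1, applied to this quotient, gives a graph $F_2$ on the clusters whose maximum degree is again at most $\Delta$. Form $G_c$ from an arbitrary path through each cluster and one link for each edge of $F_2$. Each cluster has enough vertices for the latter links to have distinct endpoints. Thus $G_c$ has maximum degree at most three and stretch $O(1)$.

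The paths give $\sum_C\operatorname{osc}_C(x)^2\lesssim\mathcal E_{G_c}(x)$. Let $\xi_C$ be the value of $x$ at one vertex of cluster $C$. Then
$$\mathcal E_{F_1}(x)\lesssim\sum_C\operatorname{osc}_C(x)^2+\mathcal E_{\rm quotient}(\xi)\lesssim\sum_C\operatorname{osc}_C(x)^2+\mathcal E_{F_2}(\xi)\lesssim\mathcal E_{G_c}(x).$$
The Metropolis weights of $G_c$ are at least $1/6$, which proves Part 2. Part 3 is proved in Appendix F. □

### C. Proof to Proposition 1

Split $P$ into its social weights $w$ and non-social weights $y$. Then (2) holds. Let $S$ be a nonempty set of at most $k$ devices that contains all DP devices.

For $p=2$, consider the vectors that are constant on $S$ and sum to zero. They form a subspace of codimension at most $k$, on which $\mathcal E_w(x)=\mathcal E_P(x)\ge\gamma\|x\|^2$. So $L_w$ has at most $k$ eigenvalues below $\gamma$, and we take $Z$ to be the positive part of $\gamma I-L_w$.

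For $p=\infty$, take $z=\gamma\mathbf 1_S$. A nonempty set $C$ that misses $S$ has $w(\partial C)=\mathcal E_P(\mathbf 1_C)\ge\gamma$.

Finally, suppose $w(\partial C)<\gamma m(C)/2$ in a feasible solution. Then $\mathbf 1_C^\top Z\mathbf 1_C/|C|>\gamma/2$ if $p=2$, and $z(C)>\gamma/2$ if $p=\infty$. Over disjoint sets, these quantities sum to at most $k\gamma$. □

### D. The Relay Selection Phase

The backbone has loads at most $1$, because $\mathcal E_{w'}\le\mathcal E_w$. Its set $U$ of hubs has size at most $18k$. Let $D_v$ be one plus the backbone degree of $v$, and let $\operatorname{vol}X=\sum_{v\in X}D_v$. Then $\operatorname{vol}V\le19n$.

On backbone edges with two ordinary ends, define
$$\kappa_{uv}=\frac{s}{D_u+D_v}\ge\frac14 .$$
A *cell* is a component of the backbone after deleting $U$. For a cell $C$, Cauchy–Schwarz along a simple path gives
$$\operatorname{osc}_C(x)^2\le\frac{2\operatorname{vol}C}{s}\,\mathcal E_{\kappa[C]}(x).\tag{5}$$

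Call weights $y'$ *admissible* if they touch $O(k)$ devices, have load at most $6$ at ordinary devices, and have load at most $2$ when restricted to pairs of hubs.

**Lemma 3.** One can find admissible weights $y'$, supported on edges of $w'+y$, such that for all $x$,
$$\gamma[x]_p^2\lesssim\mathcal E_\kappa(x)+\mathcal E_{w'}(x)+\mathcal E_{y'}(x).$$

*Proof. Step 1: classify the cells.* Call a cell $C$ *passive* if
$$\operatorname{vol}C\le s,\qquad \frac{\gamma m(C)}8\le w'(\partial C)\le1,\qquad\sum_{v\in C}\operatorname{load}_y(v)\le1 .$$
Otherwise call it *active*. The four inequalities fail for at most $19k$, $2k$, $18k$, and $2k$ cells, respectively. The second count uses Proposition 1 and $w(\partial C)\le4w'(\partial C)$. The third holds because every backbone edge leaving a cell ends at a hub. Thus there are $O(k)$ active cells.

Give the edges inside cells the lengths $1/\kappa_{uv}\le4$. In each active cell, choose a maximal set of vertices at pairwise distance greater than $10$. If a cell has at least two chosen vertices, each starts a simple path of length between $1$ and $5$. These paths are disjoint, and each has volume at least $s/2$. Hence $O(k)$ vertices are chosen in total.

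Let $R$ consist of the chosen vertices and the hubs, so that $|R|=O(k)$. If $x$ vanishes on $R$, then
$$x_v^2\le10\,\mathcal E_\kappa(x)\quad\text{for every $v$ outside the passive cells.}\tag{6}$$

*Step 2: move passive cells to hubs.* Independently for each passive cell $C$, pick a backbone edge $zh$ with $z\in C$ and $h\in U$, with probability $w'_{zh}/w'(\partial C)$. Obtain $x^\pi$ from $x$ by replacing all values on $C$ with $x_h$. Let $\delta_C=\max_{v\in C}|x_v-x^\pi_v|$.

Since $\delta_C\le\operatorname{osc}_C(x)+|x_z-x_h|$, inequality (5) gives
$$\mathbb E\sum_Cw'(\partial C)\,\delta_C^2\le4\mathcal E_\kappa(x)+2\mathcal E_{w'}(x).$$
For every outcome, we also have
$$\gamma\|x-x^\pi\|_p^2\le8\sum_Cw'(\partial C)\,\delta_C^2,\qquad
\mathcal E_{w'}(x^\pi)\le2\mathcal E_{w'}(x)+2\sum_Cw'(\partial C)\,\delta_C^2 .$$
Moreover, $[x]_p\le[x^\pi]_p+2\|x-x^\pi\|_p$, and (2) gives $\gamma[x^\pi]_p^2\le4\mathcal E_{w'}(x^\pi)+\mathcal E_y(x^\pi)$. Together, these yield
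$$\gamma[x]_p^2\lesssim\mathcal E_\kappa(x)+\mathcal E_{w'}(x)+\mathbb E\,\mathcal E_y(x^\pi).\tag{7}$$

A *route* $r$ consists of an edge $uv$ of $y$ and, for each endpoint in a passive cell, an *exit* edge $zh$ leaving that cell. The *ends* of $r$ are $u$ and $v$, with each such endpoint replaced by its hub $h$. Its weight $y_r$ is $y_{uv}$ times the probabilities of its exits. Let $b_r$ be the difference of the indicators of its ends, and put
$$Q(x)=\sum_ry_r\langle b_r,x\rangle^2 .$$
Then $\sum_ry_r\le k$ and $\mathbb E\,\mathcal E_y(x^\pi)\le Q(x)$. Indeed, an edge inside one passive cell contributes zero on the left, and every other edge contributes equally to both sides.

*Step 3: keep $O(k)$ routes.* Let $M$ be the matrix of $\mathcal E_\kappa+Q$, and let $\ell_r=y_rb_r^\top M^+b_r$. Then $\sum_r\ell_r=\sum_jQ(f_j)$ for any $M$-orthonormal basis $(f_j)$ of $\mathbb R^V/\ker M$.

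Choose this basis to extend one for the image of the vectors vanishing on $R$. At most $|R|$ basis vectors lie outside that image, and each contributes at most $1$. Over the remaining ones, (6) gives $\sum_j\langle b_r,f_j\rangle^2\le40$ for every $r$. Therefore
$$\sum_r\ell_r\le|R|+40k=O(k).$$

Apply Lemma 1 with $B=L_\kappa$ and $q_r=\max\{y_r,\ell_r\}$, using these counters:

- One global counter has entries $q_r/\max\{1,\sum_{r'}q_{r'}\}$.
- Each passive cell, and each device outside the passive cells, has a counter. Its entry is $y_r$ when the edge $uv$ of $r$ meets that cell or device, and zero otherwise.

Each route lies in at most three counters. By the global counter, $O(k)$ routes survive. For every surviving route, add weight $\sigma_ry_r$ to its edge $uv$ and to each of its exits. Call the result $y'$.

By the other counters, the edges $uv$ contribute load at most $2$ at any device. The exits contribute at most $4$ at an ordinary device, and no exit joins two hubs. So $y'$ is admissible.

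Finally, $\langle b_r,x\rangle$ is a sum of at most five differences: one along $uv$, two along exits, and two inside passive cells. The differences inside any one cell have total weight at most $4$. By (5) and Lemma 1, $Q\lesssim\mathcal E_\kappa+\mathcal E_{y'}$. Substituting this into (7) proves the lemma. □

### E. The Hub Bypass Phase

**Lemma 4.** Let $w'$ have at most $9n$ edges and loads at most $1$. Define hubs and $\kappa$ as above, and let $y'$ be admissible. One can find a graph $G_c$ with $O(n)$ links and the following properties.

- The ends of each link are at most four edges of $w'+y'$ apart.
- The links outside the backbone touch $O(k)$ devices.
- For every $x$ there is $\hat x$ such that, with $a$ the Metropolis weights of $G_c$,
$$\|x-\hat x\|^2+\mathcal E_\kappa(\hat x)+\mathcal E_{w'}(\hat x)+\mathcal E_{y'}(\hat x)\lesssim s\,\mathcal E_a(x).$$

*Proof. Construction.* Let $N_h$ be the number of ordinary backbone neighbors of a hub $h$. Call $h$ *large* if $N_h\ge s$, and *small* otherwise. Ordinary devices have backbone degree at most $s$. By Hall's theorem, the large hubs therefore have pairwise disjoint sets $S_h$ of $\lfloor N_h/s\rfloor$ ordinary neighbors.

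Choose $g(h)\in S_h$ for each large hub, and let $g$ fix every other device. The map $g$ is at most two-to-one, and its image contains no large hub.

Call a backbone edge from a large hub $h$ to an ordinary device *heavy* if its weight exceeds $s/N_h$. There are at most $N_h/s$ of these at $h$. Let $\omega$ be the sum of three sets of weights:

- $y'$;
- $w'$ on the heavy edges and on the edges between two hubs;
- $1/|S_h|$ on each pair $hz$ with $z\in S_h$.

Let $W$ consist of the hubs and the devices touched by $\omega$. Since $\sum_hN_h/s\le9k$, we have $|W|=O(k)$. The load of $\omega$ is at most $8$ at ordinary devices, and at most $3$ when restricted to pairs of hubs. So $\omega/8$ satisfies the hypothesis of Lemma 2, which gives a graph $F$ on $W$.

Let $G_c$ consist of all backbone edges with an ordinary end, together with the links $g(u)g(v)$ for $uv\in F$, omitting loops. The bound on the number of links and the first two properties are immediate.

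*Weights.* In $G_c$, an ordinary device $v$ has degree $O(D_v)=O(s)$. A small hub has degree $O(s)$, and a large hub $h$ has degree exactly $N_h$. Consequently:

- $s\,a_{uv}\gtrsim1$ on the links that come from $F$;
- $s\,a_{uv}\gtrsim\kappa_{uv}$ on backbone edges between ordinary devices;
- $s\,a_{hz}\gtrsim\min\{1,s/N_h\}$ on backbone edges from a hub $h$ to an ordinary device $z$.

*Energy.* Write $\Lambda=s\,\mathcal E_a(x)$. The first bound gives $\mathcal E_F(x\circ g)\lesssim\Lambda$. Let $\tilde x$ be the vector that Lemma 2 assigns to $x\circ g$ on $W$. Set $\hat x=\tilde x$ on hubs and $\hat x=x$ on ordinary devices.

On $W$, the vectors $\hat x$ and $\tilde x$ differ only at ordinary devices, where $\omega$ has bounded load. So (4) gives $\mathcal E_\omega(\hat x)\lesssim\Lambda$, and hence $\mathcal E_{y'}(\hat x)\lesssim\Lambda$. Also $\mathcal E_\kappa(\hat x)=\mathcal E_\kappa(x)\lesssim\Lambda$.

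Lemma 2 bounds the contribution of small hubs to $\|x-\hat x\|^2$. For a large hub,
$$(x_h-\hat x_h)^2\le\frac2{|S_h|}\sum_{z\in S_h}\Big[(x_h-x_z)^2+(\hat x_z-\hat x_h)^2\Big].$$
Summed over $h$, the first terms give $O(\Lambda)$, since $1/|S_h|\le2s/N_h\lesssim s\,a_{hz}$. The second terms give at most $2\mathcal E_\omega(\hat x)$. Thus $\|x-\hat x\|^2\lesssim\Lambda$.

It remains to bound $\mathcal E_{w'}(\hat x)$. Heavy edges and edges between hubs are covered by $\mathcal E_\omega(\hat x)$. Every other backbone edge has $w'_{uv}\lesssim s\,a_{uv}$. By (4), these edges contribute $O(\Lambda+\|x-\hat x\|^2)=O(\Lambda)$. □

### F. Proofs to Theorem 1 (Part 3), Theorem 2, and Corollary 1

For Part 3 of Theorem 1, apply Fact 1 to $P$, and then Lemma 4 with $y'=0$. By (4),
$$\mathcal E_P(x)\lesssim\mathcal E_{w'}(\hat x)+\|x-\hat x\|^2\lesssim s\,\mathcal E_a(x).$$

For Theorem 2, fix $P$ and take $\tau=\mathcal L(P)$. By Proposition 1, WRP finds $\gamma\ge1/(2t_p(P))$. Testing (2) on the indicator of one device gives $\gamma\le2$. Apply Lemma 3 to the vector $\hat x$ of Lemma 4:
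$$[x]_p^2\lesssim[\hat x]_p^2+\|x-\hat x\|^2\lesssim\frac s\gamma\,\mathcal E_a(x).$$
Hence $G_c$ is connected and $t_p(\mathcal A(G_c))\lesssim(n/k)\,t_p(P)$. For hitting time, use (1).

Backbone edges are social, so there are $O(k)$ DP devices. All edges of $w'+y'$ have delay at most $\tau$, so the triangle inequality gives $\mathcal L(G_c)\le4\tau$. Each phase takes polynomial time, since Lemma 1 needs only $O(1+\log(1/\min_iq_i))$ stages.

For Part 1 of Corollary 1, run WRP with $k=n$ at every threshold, and apply Part 2 of Theorem 1 to $I-L_{w+y}$. The coefficients in [1] are fixed positive numbers, and $\varphi\le1\le\mathcal H$. So that objective is within a constant factor of $\mathcal H\mathcal L$.

For Part 2, evaluate the objective on the candidates for all $k$ and all thresholds. The claim follows from the last assertion of Theorem 2 with $k=\varphi^*n$. □

### G. Proof to Theorem 3, Part 1

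Take a formula from Fact 4 with $N$ variables, and an integer $M\ge1$. Set every delay to $1$. The social network has four parts.

- There is one vertex for each of the $2N$ literals.
- Each variable has $2M$ *dependents*, adjacent to both of its literal vertices.
- The *core* is an expander on $2MN$ vertices. Each literal vertex is adjacent to its own $M$ core vertices.
- Each clause is an expander on $M$ vertices. One of them, the *gate*, is adjacent to the clause's literal vertices.

Thus $5MN\le n\le8MN$.

*Satisfiable case.* Keep all expander edges. A false literal keeps its links to the dependents and the core. A true literal keeps its links to gates and one link to the core. Links at false literals have weight $\Omega(1/M)$, and all others have weight $\Omega(1)$.

Shift $x$ to have mean zero on the core, and let $\mathcal E$ be its Metropolis energy. The core contributes $O(\mathcal E)$ to $\|x\|^2$. For a false literal $v$, summing over its core neighbors $z$ gives
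$$Mx_v^2\le2\sum_z\big[(x_v-x_z)^2+x_z^2\big].$$
Hence $\sum_vx_v^2\lesssim\mathcal E$ over the false literals, and their dependents contribute $O(M\mathcal E)$.

True literals and gates reach the core along paths of length at most two with bounded congestion, so they contribute $O(\mathcal E)$. For a clause $C$, Fact 3 bounds $\operatorname{osc}_C(x)^2$ by a constant times the energy inside $C$. So the clauses contribute $O(M\mathcal E)$. Therefore $t_2=O(M)$.

*Unsatisfiable case.* Take any topology with $K<\eta N/3$ DP devices. Call a clause *spoiled* if it contains a DP device, or if one of its variables has a DP dependent. At most $5K$ clauses are spoiled.

If a variable has no DP dependent, connectivity forces one of its literal vertices to have degree at least $M$. Declare that literal false, and assign the remaining variables arbitrarily. At least $5\eta N/3>5K$ clauses are violated, so some violated clause $C$ is not spoiled. At most three links leave $C$, each of weight at most $1/(2M)$. Testing with $\mathbf 1_C$ gives $t_2\ge M^2/3$.

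*Parameters.* For $K=\lfloor\varphi n\rfloor$, take $M=\lfloor\eta/(25\varphi)\rfloor$. For $K=\lfloor n^\beta\rfloor$, take the largest $M$ with $(8MN)^\beta<\eta N/3$. In both cases, for large $N$, the reduction is polynomial, $K<\eta N/3$, and $M\gtrsim n/K$. □

### H. Proof to Theorem 3, Part 2

*Blocks.* Take a 3-CNF formula with $m$ clauses. Its *skeleton* has vertices $z_0,\dots,z_m$ and, for each literal occurrence $o$ in clause $j$, a path from $z_{j-1}$ to $z_j$. The interior of this path consists of one dummy vertex and a vertex $v(o,o')$ for each occurrence $o'$ complementary to $o$. Let $N$ be the number of skeleton vertices.

An *$M$-block* adds $2M$ dependents for each pair $\{v(o,o'),v(o',o)\}$, adjacent to both members of the pair. These pairs are disjoint.

*Network.* Let $s$ be a power of two and $J$ a positive integer. An *$M$-chain* consists of $s$ $M$-blocks in series, where $z_m$ of one block is $z_0$ of the next. For each $h\in\{1,2,4,\dots,s\}$, take $Jh$ chains with $M=s/h$. Join the first vertices of all chains by a balanced binary tree.

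This is the social network, and $n\lesssim JNs^2\log(2s)$. The delay of a pair is its distance in this network.

*Satisfiable case.* Keep all skeleton and tree edges. Link each dependent only to the member of its pair that lies on a false occurrence. Every block can then be crossed along vertices of bounded degree, with resistance $O(N)$. Every vertex is within resistance $O(Ns)$ of the start of its block. So $t_\infty\lesssim Ns+\log n$ and $\mathcal L=1$. By (1),
$$\mathcal T\lesssim n\,(Ns+\log n).$$

*Unsatisfiable case.* Take a topology with at most $Js/16$ DP devices and local iterate $\lambda\ge1$.

First consider an $M$-block without DP devices. In each pair, mark one member of degree at least $M$. Some clause has a marked vertex on each of its paths. Otherwise, choosing an unmarked path in every clause would select no complementary occurrences, and the formula would be satisfiable.

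Delete the marked vertices from the skeleton. Assign potential $0$ to the component of $z_0$, and $1$ to the other unmarked vertices, which include $z_m$. Give each marked vertex, and the dependents of its pair, the potential of the unmarked member of that pair. Only skeleton edges at marked vertices carry a difference. This potential therefore rises by $1$ across the block and has energy at most $N/M$.

Now let $h$ be the least power of two with $h\ge\min\{\lambda,s\}$. Some $(s/h)$-chain has at most $s/(16h)$ DP devices. Assign each of them to a block containing it. Call a block of this chain *clear* if it is more than $\lambda+1$ positions away from all these blocks.

If $\lambda>s$, the chain has no DP device. Otherwise, at most $(2\lambda+3)s/(16h)\le5s/16$ blocks fail to be clear. So the number $u$ of clear blocks is at least $s/2$.

A clear block contains no DP device, and no link passes over it, because such a link would have delay greater than $\lambda$. Let $x$ be zero outside the chain and constant on each block that is not clear. Across each clear block, let it rise by the potential above. Then $[x]_\infty=u$, and the energy of $x$ is at most $uNh/s$. Since $h\le2\lambda$,
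$$t_\infty\ge\frac{us}{Nh}\ge\frac{s^2}{4N\lambda},\qquad\text{so}\qquad\mathcal T\ge\frac{ns^2}{8N}.$$

*Parameters.* Let $\nu=N^A$, where the constant $A$ is large in terms of $\beta$ and $\varepsilon$. Take $s$ within a factor of two of $\nu^{1-\beta-\varepsilon/2}$, and $J=\lceil16\nu^\beta/s\rceil$. Since $\beta\ge1/2$, we have $n\lesssim N\nu^{1-\varepsilon/2}\log\nu$, and so $n\le\nu$ for large $N$. Hence $K\le Js/16$. The gap between the two cases is $\Omega(s/N^2)$, which exceeds $\nu^{1-\beta-\varepsilon}\ge n^{1-\beta-\varepsilon}$ for large $N$. □

### I. Proof to Theorem 4

*Algorithms.* At each threshold, maximize $\gamma$ subject to (2) alone. For $k\in\{0,n\}$, this yields a feasible gossip matrix $P$ with $\mathcal T(P)\lesssim\mathrm{OPT}_k$. We use only links of $P$, so the budget is respected and the local iterate does not increase.

For relaxation time, keep every link. Then $a_e\ge P_e/(2n)$, which gives the ratio $O(n)$.

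For hitting time, let $t=t_\infty(P)\ge1$. Every leverage is at most $P_et$. Apply Lemma 1 with $B=0$ and $q_e=\min\{1,P_et\}$, giving each device the counter $q_e/t$ on its links. The surviving graph $G_c$ has maximum degree $O(t)$. Since $\sigma_eP_e\le1$, we have $\mathcal E_P\le2\mathcal E_{G_c}$. Thus $t_\infty(\mathcal A(G_c))\lesssim t^2$.

We also use the standard bound that the degrees along a shortest path sum to at most $3n$. It gives $t_\infty(\mathcal A(G_c))\le12n$. The ratio follows from $\min\{t^2,n\}\le t\sqrt n$ and (1).

*Hardness.* For $k=0$, use Theorem 3, with a small $\beta$ in Part 1 and with $\beta=1/2$ in Part 2. For $k=n$, take the same instances and raise the delay of every non-social pair to $n^4$. A topology that uses such a pair has training time $\Omega(n^4)$. This exceeds the lower bounds proved in the unsatisfiable cases, so the same gaps hold. □
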